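# Common Knowledge in a Logic of One-Way Gossips: Undecidability on Partially Known Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a gossip protocol agents spread their secrets through private calls. For two-way calls Apt and Wojtczak proved that truth of formulas with non-nested common knowledge is decidable, as are partial correctness and termination of the protocols that use such formulas as guards.

We show that all three problems are undecidable when secrets are pushed one way and the network is only known to belong to a finite list, given as part of the input. The agents know nothing about the protocol. For truth, one common knowledge operator applied to an atomic formula suffices. Decidability returns if the calls are two-way, if the list is replaced by the complete network, or if only individual knowledge is used. We also show that for one-way calls common knowledge is not a finite iteration of knowledge, even for three agents on the complete network.

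## 1 Introduction

Common knowledge is an infinite conjunction of nested knowledge statements, so it is not obvious that programs which test it can be verified automatically. Apt and Wojtczak [4] showed that for gossip protocols they can. They proved that, without nested modalities, semantics, truth, partial correctness and termination are all decidable. They also reduced common knowledge of two agents, under certain conditions, to four levels of knowledge, and asked whether a finite iteration always suffices. The question reappears as Problem 3 of [5].

These results concern two-way calls between arbitrary agents. The underlying framework of [1] also has one-way calls, named push and pull, and it expresses knowledge of the network by restricting the model to the call sequences over that network. Later work studied the complexity of non-nested individual knowledge [3], classified the types of calls [2], and proved decidability for nested individual knowledge and many types of calls, including the one-way ones [6].

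Our aim is to find a limit to the results of [4]. We consider one-way calls and agents who commonly know that the network belongs to a given finite family. We prove that semantics of non-nested formulas remains decidable, while their truth is undecidable. So are termination, fair termination and partial correctness of push protocols with non-nested guards. The following table summarizes the situation for truth, partial correctness and termination without nested modalities.

| | two-way calls | one-way calls |
|---|---|---|
| complete network | decidable [4] | decidable (Theorem 16) |
| family of networks as input | decidable (Theorem 16) | **undecidable** (Theorems 11, 14) |

We also answer negatively the one-way version of the question about iterated knowledge. For one fixed family, common knowledge of an atomic formula is not even equivalent to any formula built from individual knowledge.

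The closest lower bounds we know of are those of van der Meyden [9] and of van der Meyden and Shilov [10], on common knowledge with perfect recall. From them we take the idea of encoding a computation as a chain of indistinguishable histories. In their setting the reduction may design an arbitrary finite-state environment. In ours it may only list networks. Within a network any call can occur at any time, and its only effect is to form a union of two sets.

Our construction stores a number as the moment at which a secret first passes between two agents. This moment is common knowledge when only one of them can obtain the secret from outside. When both can, it drifts along a chain of indistinguishable call sequences, as in the temporal imprecision argument of Halpern and Moses [7]. The main task is to force a drift of exactly one step.

## 2 Syntax

There are $n\ge 3$ agents, each with one secret. We denote the secret of an agent by the corresponding capital letter. A ***call*** $uv$ is an ordered pair of different agents, the ***sender*** $u$ and the ***receiver*** $v$. A ***network*** is a set of calls, viewed as a directed graph. A ***family*** is a nonempty finite set of networks.

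We use the language $\mathcal L^{ck}$ of [4]:
$$\phi ::= F_uZ \mid \neg\phi \mid \phi\wedge\phi \mid C_G\phi,$$
where $u$ is an agent, $Z$ a secret and $G$ a nonempty set of agents. We write $K_u$ for $C_{\{u\}}$, $C_{ab}$ for $C_{\{a,b\}}$, and $K_{u_1\dots u_k}$ for $K_{u_1}\cdots K_{u_k}$. The sublanguage $\mathcal L_{wn}$ has no nested modalities. The sublanguage $\mathcal L_K$ has only the modalities $K_u$, with arbitrary nesting.

A ***protocol*** over a family is a finite set of rules $\phi\to uv$ whose calls all belong to one network of the family. It is a ***push protocol*** if each guard $\phi$ is a Boolean combination of formulas $F_uZ$ and $C_G\chi$ with $u\in G$, where $u$ is the sender.

## 3 Semantics

Initially each agent holds only his own secret. In the call $uv$ the receiver obtains all secrets held by the sender, and nothing else changes. An ***expert*** is an agent who holds all secrets.

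The ***view*** of agent $u$ of a finite call sequence lists the calls in which $u$ takes part, each with the set of secrets he holds after it. We write $\mathbf c\sim_u\mathbf d$ if his views of $\mathbf c$ and $\mathbf d$ coincide, and then say that $u$ ***does not notice*** the change from $\mathbf c$ to $\mathbf d$. These are the private push and pull calls of [2] in which the receiver sees only the union of the two sets. Push and pull differ only in who initiates the call, so they yield the same logic.

The model of a family $\mathcal N$ consists of the finite call sequences whose calls all belong to one network of $\mathcal N$. A ***chain*** for $G$ is a finite series of such sequences, each related to the next by $\sim_u$ for some $u\in G$. We write $\mathbf c\sim_G\mathbf d$ if a chain connects them. Then

- $\mathbf c\models F_uZ$ iff $u$ holds $Z$ after $\mathbf c$,
- $\mathbf c\models C_G\phi$ iff $\mathbf d\models\phi$ for all $\mathbf d\sim_G\mathbf c$.

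A formula is ***true*** if every sequence of the model satisfies it. The model of [4] results from taking just the complete network and replacing our calls by unordered ***two-way calls***, after which both participants hold the union.

A protocol ***generates*** the empty sequence, and generates $\mathbf c.uv$ whenever it generates $\mathbf c$ and has a rule $\phi\to uv$ with $\mathbf c\models\phi$. Its ***computations*** are the maximal branches of the resulting tree. It ***terminates*** if all of them are finite, and is ***partially correct*** if all agents are experts after each finite one. It ***fairly terminates*** if it has no infinite computation in which every agent that is enabled infinitely often makes infinitely many calls. As in [1, 4], the model does not depend on the protocol.

**Note 1.** *If $\mathbf c\models C_GF_uZ$, then every extension $\mathbf c'$ of $\mathbf c$ in the model satisfies this formula.*

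Indeed, if $\mathbf c'\sim_v\mathbf d'$, then $\mathbf c\sim_v\mathbf d$ for some prefix $\mathbf d$ of $\mathbf d'$. This carries over to chains, and secrets are never forgotten.

**Example 2.** On the complete network with the agents $a,b,z$ we have
$$za.ab.ba\ \sim_a\ za.zb.ab.ba\ \sim_b\ zb.ab.za.ba\ \sim_a\ ab.za.ba\ \sim_b\ ab.ba .$$
The moment at which $Z$ first passes between $a$ and $b$ drifts to the right and finally disappears.

## 4 Semantic matters

### 4.1 General considerations

Fix two agents $a,b$, and call two sequences ***equivalent*** if they are related by $\sim_{\{a,b\}}$. The calls $ab$ and $ba$ are ***common***. The subsequence $\mathrm{cw}(\mathbf c)$ of common calls is the ***common word*** of $\mathbf c$. Equivalent sequences have the same common word.

A ***block*** is a maximal run of equal calls in the common word. We number the blocks consecutively, starting from 0 or 1, so that the $ab$-blocks are the odd ones. A common call ***carries*** the secrets held by its sender. We denote by $\mathrm{pos}_{\mathbf c}(Z)$ the number of the block in which $Z$ is first carried, or $\infty$ if it is never carried.

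A secret $Z\neq A,B$ is ***$a$-sided*** in $\mathbf c$ if $b$ either never obtains it or first obtains it in a call $ab$. Its position is then odd or infinite. The $b$-sided secrets are defined symmetrically.

**Lemma 3 (Anchoring).** *Suppose that $\mathbf c\sim_\sigma\mathbf d$, where $\sigma\in\{a,b\}$. The following holds, also with $a$ and $b$ exchanged.*

*(i) If $Z$ is $a$-sided in both sequences, then $\mathrm{pos}_{\mathbf c}(Z)=\mathrm{pos}_{\mathbf d}(Z)$.*

*(ii) Suppose that in each of the two sequences $Y$ is $b$-sided and every path of calls from $w$ to $b$ that avoids $ab$ passes through $y$. If $\mathrm{pos}_{\mathbf c}(W)\le k<\mathrm{pos}_{\mathbf c}(Y)$ for some $ba$-block $k$, then $\mathrm{pos}_{\mathbf d}(W)=\mathrm{pos}_{\mathbf c}(W)$.*

*Proof.* (i) The first common call that carries $Z$ is the first call $ab$ at which $a$ holds $Z$. It is also the call in which $b$ first obtains $Z$. So either view determines it.

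(ii) By (i), $Y$ has the same position in both sequences. Cut both after the last call of block $k$. The two prefixes are related by $\sim_\sigma$. In neither does $b$ hold $Y$, since he sends the last call and it does not carry $Y$. Hence $W$ is $a$-sided in both prefixes, and (i) applies to them. ∎

### 4.2 The case of the complete network

**Lemma 4.** *On the complete network two sequences are equivalent iff they have the same common word.*

*Proof.* Take a third agent $z$. Let $\mathbf f$ consist of the calls $uz$ for all $u\ne z$, followed by $za.zb$. Appending a call that is not common goes unnoticed by $a$ or $b$, so $\mathbf c$ is equivalent to $\mathbf c.\mathbf f$. It therefore suffices to prove that $\mathbf c.\mathbf f.\mathbf w$ is equivalent to $\mathbf f.\mathrm{cw}(\mathbf c).\mathbf w$ for every sequence $\mathbf w$ of common calls. We use induction on the length of $\mathbf c$.

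If $\sigma\in\{a,b\}$ takes no part in the call $\gamma$, then
$$\mathbf c.\gamma.\mathbf f.\mathbf w\sim_\sigma\mathbf c.\mathbf f.\mathbf w,\tag{1}$$
because in $\mathbf f$ he first sends and then receives all secrets.

Consider now a common call, say $ab$. Let $\mathbf f'$ consist of the calls $ub$ for all $u\neq a,b$, followed by $bz$. Then
$$\mathbf c.ab.\mathbf f.\mathbf w\ \sim_a\ \mathbf c.\mathbf f'.ab.\mathbf f.\mathbf w\ \sim_b\ \mathbf c.\mathbf f'.za.ab.\mathbf f.\mathbf w .$$
After $\mathbf c.\mathbf f'.za$ agent $a$ is an expert, so from the displayed call $ab$ onwards both are. We can thus delete $\mathbf f$ call by call from its end, and then build it up call by call just before $ab$. Each step goes unnoticed by $a$ or $b$. The result $\mathbf c.\mathbf f'.za.\mathbf f.ab.\mathbf w$ is by (1) equivalent to $\mathbf c.\mathbf f.ab.\mathbf w$, to which the induction hypothesis applies. ∎

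**Theorem 5 (Iterated Knowledge).** *On the complete network with one-way calls, for $m\ge1$ the sequence $za.(ab.ba)^m$ satisfies $K_tF_bZ$ for all $t\in\{a,b\}^*$ of length less than $2m$, but does not satisfy $C_{ab}F_bZ$.*

*Proof.* Suppose that $\mathbf c\sim_\sigma\mathbf d$ have the common word $(ab.ba)^m$ and $\mathrm{pos}_{\mathbf c}(Z)=j<2m$. In $\mathbf c$ the common calls $j$ and $j+1$ both carry $Z$, and $\sigma$ sends one of them. So $\mathrm{pos}_{\mathbf d}(Z)\le j+1$. Starting from position 1, fewer than $2m$ steps therefore keep the position finite, and then $b$ holds $Z$. On the other hand, by Lemma 4 the given sequence is equivalent to $(ab.ba)^m$. ∎

## 5 Simulating register machines

### 5.1 Machines

A ***machine*** has finitely many integer registers, an initial label $\ell_0$, and at each label $\ell$ one of the instructions

1. $r:=r+1$; go to $\ell'$,
2. if $r<r'$ then ($r:=r+1$; go to $\ell'$) else go to $\ell''$, where $r\neq r'$,
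3. halt.

We require that it begins by incrementing each register once, and that every infinite run has infinitely many increments. Such machines simulate counter machines [11]: represent a counter as a difference $r'-r$, and increment a spare register after each simulated step.

The vertices of the ***flowchart*** are the labels and one vertex $\ell^+$ for each instruction of type 2. An instruction of type 1 gives an increment arc $\ell\to\ell'$. One of type 2 gives an increment arc $\ell\to\ell^+$, an arc $\ell^+\to\ell'$ with the test $r\le r'$, and an arc $\ell\to\ell''$ with the test $r'\le r$.

A ***configuration*** is a vertex together with a valuation of the registers. Two configurations are ***linked*** if one results from the other by executing an arc. Indistinguishability is symmetric, so we cannot prevent backward steps. They are harmless, by a standard argument about deterministic machines (cf. [8]). Let $\Gamma(v)$ be the set of configurations connected to $(\ell_0,v)$ by links.

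**Lemma 6.** *If the machine halts from the valuation $v$, then the values in $\Gamma(v)$ are bounded from above.*

*Proof.* Take the configurations at labels whose runs end in the same final configuration as the run from $(\ell_0,v)$. Add their successors along the arcs $\ell\to\ell^+$. A configuration at $\ell^+$ is linked only to its predecessor at $\ell$ and, if the test succeeds, to the configuration that follows this predecessor in a run. So by determinism our set is closed under links. Registers never decrease in a run, so no value in the set exceeds the largest final value by more than 1. ∎

### 5.2 The family of networks

We turn the flowchart into an undirected ***control graph***. Its edges are coloured $a$ or $b$, and each node has a set of calls, its ***wiring***. The agents are $a,b,p,q,s,o,x,h,u_a,u_b$, the registers, and the edges of the control graph.

Each flowchart vertex is a node, wired with the calls $rp$ for all registers $r$.

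An arc with the test $r\le r'$ is replaced by a ***test node***, joined by $b$-edges to both ends of the arc. It has the same wiring, except that $r'p$ is replaced by $r'r$.

For increments we use the following ***shift gadget*** from an agent $w$ to an agent $y$.

| node | wiring |
|---|---|
| $g_0$ | $wp$ |
| $g_1$ | $wp,\ yx,\ xp,\ xq$ |
| $g_2$ | $wp,\ xw,\ wy,\ yq$ |
| $g_3$ | $yq$ |
| exit | $sa$ |

Its edges form the path $g_0,g_1,g_2,g_3$ and join $g_2$ to the exit. All are coloured $b$. In the ***mirror*** gadget $p$ and $q$ are exchanged and the edges are coloured $a$.

An arc $\nu\to\nu'$ that increments $r$ is replaced by a gadget from $r$ to $h$, followed by a mirror gadget from $h$ to $r$. The first $g_0$ is $\nu$, the first $g_3$ is the second $g_0$, and the second $g_3$ is $\nu'$. All their nodes are also wired with $r'p$ for each register $r'\ne r$. Finally, every node gets one loop of each colour.

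The family consists of one network $N_\nu$ for each node $\nu$. It contains

- the wiring of $\nu$ and the calls $ab,\ ba,\ pa,\ qb,\ sp$,
- the call $e\sigma$ for every edge $e$ of the control graph, where $\sigma$ is the colour of $e$,
- the call $u_\sigma e$ for every edge $e$ of colour $\sigma$ incident to $\nu$,
- the call $ao$, if $\nu=\ell_0$.

Intuitively, the edge agent from whom $\sigma$ obtains $U_\sigma$ confines him to two adjacent networks. In a gadget, passing from $g_1$ to $g_2$ forces $\mathrm{pos}(Y)\ge\mathrm{pos}(W)+1$, while $W$ can drift away at $g_2$ only if $\mathrm{pos}(Y)\le\mathrm{pos}(W)+1$.

Let $\mathsf I$ consist of $P$, $Q$ and the secrets of the edges. Let $\mathsf J$ consist of $U_a,U_b,S$ and the secrets of the registers. In a sequence over $N_{\ell_0}$ the secrets $Q$, $U_b$ and those of the $b$-edges are $b$-sided. The other secrets in $\mathsf I\cup\mathsf J$ are $a$-sided.

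**Definition 7.** A sequence over $N_{\ell_0}$ is ***ready*** if

- (R1) every secret in $\mathsf I\cup\mathsf J$ is carried by some common call,
- (R2) for $\sigma\in\{a,b\}$, the first common call that carries $U_\sigma$ carries the secrets of all $\sigma$-edges,
- (R3) every call $ba$ that carries the secret of a register carries $Q$.

It ***encodes*** the valuation $v$ given by $\mathrm{pos}(R)=2v(r)-1$.

### 5.3 Halting runs

Define the ***reading*** of a sequence at a node of a gadget from $w$ to $y$ as
$$\mathrm{pos}(W)\ \text{ at } g_0,g_1,\qquad \min(\mathrm{pos}(W),\ \mathrm{pos}(Y)-1)\ \text{ at } g_2,g_3\text{ and the exit}.$$
For a sequence over the network of $g_3$ it equals $\mathrm{pos}(Y)-1$. For one over the network of the exit it is $\infty$.

**Lemma 8 (Shift).** *Let $g,g'$ be nodes of a shift gadget that are equal or joined by a $\sigma$-edge, where $\sigma\in\{a,b\}$. Let $\mathbf d\sim_\sigma\mathbf d'$ be sequences over $N_g$ and $N_{g'}$. If the reading of $\mathbf d$ at $g$ is an odd number $i$ and block $i+1$ exists, then the reading of $\mathbf d'$ at $g'$ is $i$. The same holds for a mirror gadget and even $i$.*

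*Proof.* By symmetry we consider only the first claim.

*Case 1: both nodes are among $g_0,g_1$.* Then $W$ is $a$-sided in both sequences and Lemma 3(i) applies.

*Case 2: both are among $g_2,g_3$ and the exit.* Then $Y$ is $b$-sided and has the same position, at least $i+1$, in both sequences. The assumption of Lemma 3(ii) about paths holds. If $\mathrm{pos}(Y)>i+1$, then $\mathrm{pos}_{\mathbf d}(W)=i$, and that lemma with $k=i+1$ gives $\mathrm{pos}_{\mathbf d'}(W)=i$. If $\mathrm{pos}(Y)=i+1$, we need $\mathrm{pos}_{\mathbf d'}(W)\ge i$. Otherwise the lemma with $k=i-1$ and the sequences exchanged would give $\mathrm{pos}_{\mathbf d}(W)<i$, a contradiction.

*Case 3: the nodes are $g_1$ and $g_2$.* Then $\sigma=b$. In the sequence over $N_{g_1}$ the secret $W$ is $a$-sided, and $b$ holds $X$ whenever he holds $Y$. In the sequence over $N_{g_2}$ he holds $W$ whenever he holds $X$. These three facts are properties of his view, so they hold in both sequences.

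By Lemma 3(i), $W$ has the same position in both. In the sequence over $N_{g_2}$ the first common call that carries $Y$, if any, is a call $ba$, and it also carries $W$. Since $W$ is $a$-sided, it was first carried in an earlier block. So both readings equal $\mathrm{pos}(W)$. ∎

**Theorem 9.** *Suppose that the machine halts from $v$. There is a number $\beta$ such that every ready sequence that encodes $v$ and has at least $\beta$ blocks satisfies $C_{ab}F_pS$.*

*Proof.* Let $\mu$ be the bound from Lemma 6 and put $\beta=2\mu+2$.

At a flowchart vertex $\nu$, say that a sequence *represents* $(\nu,v')$ if $\mathrm{pos}(R)=2v'(r)-1$ for all registers. At any other node, which stems from an arc leaving some vertex $\nu$, it represents $(\nu,v')$ under the same condition, with one exception. If the arc increments $r$, the condition for $r$ is that the reading is $2v'(r)-1$ in the first gadget, or $2v'(r)$ in the second.

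These two conditions agree at the node shared by the gadgets. At the ends of the arc they say that $\mathrm{pos}(R)=2v'(r)-1$ and $\mathrm{pos}(R)=2(v'(r)+1)-1$, respectively. Nothing is represented at an exit.

We prove by induction along a chain from the given sequence that each member $\mathbf d$ is a sequence over some $N_\nu$, represents at $\nu$ an element of $\Gamma(v)$, and gives finite positions to $U_a,U_b,S$.

Let $\mathbf d\sim_\sigma\mathbf d'$, with $\mathbf d'$ over $N_{\nu'}$. Over every network $U_a$ and $S$ are $a$-sided and $U_b$ is $b$-sided, so their positions are preserved. Agent $\sigma$ first obtains $U_\sigma$ from an edge agent $e$, the same one in both sequences. Hence $u_\sigma e$ belongs to both networks. So $\nu$ and $\nu'$ are equal or joined by a $\sigma$-edge.

If both are flowchart vertices or test nodes, then all register secrets keep their positions by Lemma 3(i). Every sequence over the network of a test node for $r\le r'$ satisfies $\mathrm{pos}(R)\le\mathrm{pos}(R')$. So the corresponding configurations at the two ends of that arc are linked.

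Otherwise both nodes belong to one gadget. Its reading is preserved by Lemma 8 and the choice of $\beta$. The positions of the other register secrets are preserved by Lemma 3(i).

In both cases $\mathbf d'$ represents the same configuration as $\mathbf d$ or a linked one, which completes the induction. Thus each equivalent sequence is over a network that is not an exit, and $S$ is carried in it. In such a network $S$ can leave $s$ only through $p$. ∎

### 5.4 Infinite runs

**Theorem 10.** *Suppose that the machine does not halt from $v$. Then no ready sequence that encodes $v$ satisfies $C_{ab}F_pS$.*

*Proof.* We build a chain that follows the run until a register falls off the end of the common word $\gamma_1\dots\gamma_m$. By *slot* $j$ we mean the stretch of other calls just before $\gamma_j$, and by slot $m+1$ the stretch after $\gamma_m$. The *delivery* $[z_1\dots z_k\sigma]$ to $\sigma\in\{a,b\}$ is the sequence $z_1z_2.z_2z_3.\cdots.z_k\sigma$.

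*Normal form.* Associate with the secrets in $\mathsf I\cup\mathsf J$ the deliveries
$$[pa],\quad[qb],\quad[e\sigma],\quad[u_\sigma e_\sigma\sigma],\quad[spa],\quad[rpa],\tag{2}$$
where $e$ has colour $\sigma$ and $e_\sigma$ is the $\sigma$-loop at $\ell_0$. Assign each to the slot before the common call that first carries its secret, with those for $\mathsf I$ first within a slot.

Remove the calls $ao$ and all calls sent by owners of $a$-sided secrets from $\mathsf I\cup\mathsf J$, and insert the deliveries to $a$. Every common call carries the same secrets as before. This follows from (R2) and the fact that $P$ accompanies $S$ and the register secrets. So $b$ does not notice the change. Next do the same on the side of $b$, unnoticed by $a$.

If $[qb]$ now lies in a later slot than the earliest register delivery, move it to the front of that earlier slot. By (R3) it crosses no call $ba$, so $a$ does not notice. From that slot on, $a$ holds $P$ and $b$ holds $Q$.

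All further sequences consist of common calls and deliveries, and have the following property.

(†) *A delivery gives its recipient no new secret except those of the agents on its path.*

Indeed, an agent on the path can hold other secrets only from earlier deliveries. If these had the same recipient, he has those secrets already. The only agents that will serve both recipients are $x$ at $g_1$ and $w$ at $g_2$. All paths through $x$ at $g_1$ start with $yx$. All paths through $w$ at $g_2$ start with $xw$, except for one that starts at $w$ and precedes the others.

*Crossing an edge.* Let $e$ be a $b$-edge from the current node to $\nu'$. First reroute the delivery of $U_b$ through $e$. As $b$ already holds the secrets of the $b$-edges, $a$ does not notice. Then reroute the delivery of $U_a$ through the $a$-loop at $\nu'$, which $b$ does not notice. This second step may be combined with any other change that $b$ does not notice, provided the result is over $N_{\nu'}$. The $a$-edges are crossed symmetrically.

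*Sliding.* Let $(\rho_a,\rho_b)$ be $([yxpa],[yxqb])$ at $g_1$, or $([xwpa],[xwyqb])$ at $g_2$. Let $\mathbf d$ be a sequence over the network of that node in which the first two agents of these paths do not occur. Suppose that by the end of slot $k$ each recipient holds the secrets of the remaining agents on his path. We claim that adding $\rho_b$ at the end of slot $k$ yields a sequence equivalent to $\mathbf d$.

For $k\le j\le m+1$ let $\mathbf d_j$ result from adding both deliveries at the end of slot $j$. Agent $b$ does not notice the deletion of $\rho_a$ from $\mathbf d_k$. From $\mathbf d_{m+1}$ the two deliveries can be deleted one at a time. So it remains to connect $\mathbf d_j$ to $\mathbf d_{j+1}$.

First move the delivery to the sender of $\gamma_j$ to the end of slot $j+1$. The receiver does not notice, as he already holds the two secrets. Then move the other delivery there. The sender does not notice, as he learns nothing in $\gamma_j$. By (†) no other secret is affected, which proves the claim.

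*Traversing a gadget.* At $g_0$ the delivery $[wpa]$ lies in some slot $i$ with $\gamma_i=ab$, and $x,y$ do not occur. Let $k>i$ be least with $\gamma_k=ba$, or $k=m+1$ if there is no such call.

1. Cross to $g_1$ and, by sliding, add $[yxqb]$ at the end of slot $k$.
2. Cross to $g_2$ while replacing this delivery by $[xwyqb]$. Agent $b$ does not notice, since he obtained $W$ in $\gamma_i$.
3. Move $[xwyqb]$ to the end of slot $i$. It crosses only calls $ab$, so $a$ does not notice. Then delete $[wpa]$. Agent $b$ does not notice, since he now holds $W$ before $\gamma_i$.
4. If $k\le m$, move $[xwyqb]$ back to the end of slot $k$ and put $[yqb]$ just before it, unnoticed by $a$. Remove $[xwyqb]$ by sliding, and cross to $g_3$.
5. If $k=m+1$, delete $[xwyqb]$. No call $ba$ follows it, so $a$ does not notice. Cross to the exit. There replace $[spa]$ by $[sa]$, unnoticed by $b$. Now $F_pS$ is false.

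A mirror gadget is traversed symmetrically, with the same final replacement in step 5. So an increment arc either leads to a sequence that falsifies $F_pS$, or moves $[rpa]$ to the slot before the first call of the next $ab$-block.

*Passing a test.* After the initial increments each register is delivered in the slot before the first call of its block. So if $r\le r'$, the slot of $[rpa]$ is not later than that of $[r'pa]$. Replace $[r'pa]$ by $[r'rpa]$ while crossing to the test node, and undo this while crossing to the end of the arc. Agent $b$ notices neither change.

The run has infinitely many increments and the common word is finite, so step 5 eventually applies. ∎

## 6 Decidability issues

### 6.1 Undecidability of truth

For a fixed set of agents $\mathcal L_{wn}$ has only finitely many formulas up to propositional equivalence. So in the next theorem, and in Theorem 14, the agents and the family are part of the input.

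**Theorem 11 (Undecidability of Truth).** *For one-way calls it is undecidable, given a family and a conjunction of literals $\psi$, whether $\psi\to\neg C_{ab}F_pS$ is true.*

*Proof.* Take a counter machine. Let our machine, after the initial increments, equalize the two registers of each counter by instructions of type 2, and then simulate it. If the counter machine halts from zero counters, our machine halts from every valuation. Otherwise it halts from none. Which case holds is undecidable [11].

Take the family of Section 5.2 and put
$$\psi:=\bigwedge_{Z\in\mathsf I}F_oZ\ \wedge\ \bigwedge_{Z\in\mathsf J}(\neg F_oZ\wedge F_aZ\wedge F_bZ).$$
A sequence that satisfies $\psi$ contains the call $ao$, so it is over $N_{\ell_0}$. At the last such call $a$ holds all of $\mathsf I$, and hence $b$ holds its $b$-sided part. At that moment no secret from $\mathsf J$ has been carried. Each of them is carried later, since both agents end up holding it. This implies (R1)–(R3). So if the machine does not halt, the formula is true by Theorem 10.

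Suppose now that it halts. Perform the deliveries (2) for $\mathsf I$, then $ab.ba.ao$, then the deliveries for $\mathsf J$, and then $(ab.ba)^m$. For all $m\ge1$ these sequences satisfy $\psi$ and encode the same valuation. By Theorem 9 they satisfy $C_{ab}F_pS$ for large $m$, so the formula is not true. ∎

The construction also yields a result about a single model.

**Corollary 12.** *For one-way calls there is a fixed family with the following properties.*

*(i) It is undecidable, given $\mathbf c$, whether $\mathbf c.(ab.ba)^m\models C_{ab}F_pS$ for some $m$.*

*(ii) No formula of $\mathcal L_K$ is equivalent to $C_{ab}F_pS$.*

*Proof.* Simulate, without equalizing, a counter machine whose halting on a given input is undecidable. For a positive valuation $v$, take a long enough word $(ab.ba)^k$. Put each $[rpa]$ in slot $2v(r)-1$ and the other deliveries (2) in slot 1. This sequence is ready and encodes $v$, so Theorems 9 and 10 give (i). The proof of Theorem 16 below shows that each formula of $\mathcal L_K$ defines a regular set of sequences. Hence (i) implies (ii). ∎

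### 6.2 Undecidability of termination

We would like $a$ and $b$ to keep calling each other until $C_{ab}F_pS$ holds. To prevent one of them from calling forever, the guards have to tell whose turn it is, even when no new secret is passed any more. Common knowledge can do this.

Add four agents $w_1,y_1,w_2,y_2$, and add to every network the calls
$$w_1a,\ w_1y_1,\ y_1b,\qquad w_2b,\ w_2y_2,\ y_2a .$$
The new agents never receive an old secret, so deleting their calls turns each chain into a chain of the original model. Hence Theorems 9 and 10 remain valid for sequences without the new agents. Put
$$T_a:=C_{ab}(F_bW_1\to F_bY_1),\qquad T_b:=C_{ab}(F_aW_2\to F_aY_2).$$

**Lemma 13 (Turn).** *A sequence without the new agents satisfies $T_a$ iff its common word does not end with $ab$. It satisfies $T_b$ iff its common word does not end with $ba$.*

*Proof.* We treat $T_a$. Suppose that the last common call is $ab$. Just before it insert $[w_1y_1b]$, unnoticed by $a$, and then $[w_1a]$, unnoticed by $b$. Delete $[w_1y_1b]$ again, unnoticed by $a$. Now $b$ holds $W_1$ but not $Y_1$.

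Otherwise it suffices to show that $W_1$ is carried in no equivalent sequence, since then it can reach $b$ only through $y_1$. This is clear for the empty common word. If the last block $k$ is a $ba$-block, then along every chain $\mathrm{pos}(Y_1)$ stays infinite by Lemma 3(i). So does $\mathrm{pos}(W_1)$, by Lemma 3(ii) for this $k$. ∎

**Theorem 14 (Undecidability of Termination).** *Given a family and a push protocol over it with guards in $\mathcal L_{wn}$, each of termination, fair termination and partial correctness is undecidable.*

*Proof.* Take the machine from the proof of Theorem 11 and the extended family. For each $Z\in\mathsf I\cup\mathsf J$ and each call $uv$ of its delivery in (2), take the rule
$$F_uZ\wedge\neg K_uF_vZ\ \to\ uv .$$
Let $\mathit{Full}_\sigma$ state that $\sigma$ holds all secrets that (2) delivers to him. Add the rules
$$\mathit{Full}_a\wedge T_a\wedge\neg C_{ab}F_pS\ \to\ ab,\qquad \mathit{Full}_b\wedge T_b\wedge\neg C_{ab}F_pS\ \to\ ba .$$
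Each delivery rule fires at most once. By Lemma 13 the common calls alternate. Every generated sequence that contains both common calls is ready.

Suppose that the machine halts. In an infinite computation all long enough prefixes would be ready and encode the same valuation, and their number of blocks would tend to infinity. By Theorem 9 both common calls would eventually be disabled for good, a contradiction. So the protocol terminates, and hence fairly terminates. It is not partially correct, since $s$ never receives a call.

Suppose that the machine does not halt, and that $\mathbf c$ is a finite computation. The guards of the delivery rules are false after $\mathbf c$, so $\mathit{Full}_a$ and $\mathit{Full}_b$ hold. Also $T_a$ or $T_b$ holds. Since no rule is enabled, $\mathbf c\models C_{ab}F_pS$. By Note 1 the ready sequence $\mathbf c.ab.ba$ satisfies this formula too, contrary to Theorem 10.

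So there is no finite computation, and the protocol is vacuously partially correct. Exhausting the delivery rules and then alternating the common calls gives an infinite fair computation. ∎

### 6.3 What remains decidable

The first decidability result of [4] survives, so the above protocols can be implemented. Call an occurrence of a call ***idle*** if it changes no agent's set of secrets. A sequence has at most $n^2$ calls that are not idle.

**Theorem 15 (Decidability of Semantics).** *For one-way and for two-way calls it is decidable, given a family, a sequence $\mathbf c$ and $\phi\in\mathcal L_{wn}$, whether $\mathbf c\models\phi$.*

*Proof.* It suffices to treat $C_G\chi$ with $\chi$ propositional. Call a call *shared* if all members of $G$ take part in it. All sequences in a chain from $\mathbf c$ have the same number $m$ of shared calls. Let $\mathbf d^-$ result from $\mathbf d$ by deleting the idle calls that are not shared. This preserves the value of $\chi$, and each single deletion goes unnoticed by a member of $G$.

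Consider a step $\mathbf d_1\sim_u\mathbf d_2$ of the chain. Delete from both sequences the idle calls without $u$, and those corresponding calls of $u$ that are not shared and are idle in both. The results $\mathbf e_1\sim_u\mathbf e_2$ have length at most $m+2n^2$, and $\mathbf e_i^-=\mathbf d_i^-$. So whenever $\mathbf c\sim_G\mathbf d$, a chain of sequences of length at most $m+2n^2$ connects $\mathbf c^-$ to $\mathbf d^-$. A finite search therefore decides $C_G\chi$. ∎

Finally, we show that none of the three ingredients of Theorem 11 can be dropped. Part (i) uses the standard automata argument for knowledge with perfect recall (cf. [10]).

**Theorem 16.** *Truth of formulas, and termination and partial correctness of protocols with such formulas as guards, are decidable in each of the following cases:*

*(i) one-way calls, any given family, formulas of $\mathcal L_K$;*

*(ii) one-way calls, the complete network, formulas of $\mathcal L^{ck}$;*

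*(iii) two-way calls, any given family, formulas of $\mathcal L_{wn}$.*

*Proof.* We construct for each formula a finite automaton that accepts the sequences satisfying it. This decides truth. A product of the automata for the guards accepts the generated sequences. The protocol terminates iff this language is finite, by König's lemma, and partial correctness is an inclusion of regular languages.

The model and the atomic formulas define regular sets, and Boolean connectives preserve regularity. The view of $u$ is computed by a finite transducer $f$ whose state records who holds which secret. If $L$ is the set defined by $\neg\phi$, then $\neg K_u\phi$ defines the intersection of the model with the regular set $f^{-1}(f(L))$. This works for both kinds of calls and proves (i).

For $|G|\ge3$, as observed in [4], the deletion of the last call of a sequence goes unnoticed by some member of $G$. So $C_G\phi$ holds everywhere if $\phi$ is true, and nowhere otherwise. Only $C_{ab}$ remains. In case (ii), Lemma 4 lets us treat it like $K_u$, with $f=\mathrm{cw}$.

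In case (iii), say that a call $ab$ is a *repeat* if it results in the same set as the previous call $ab$. Both agents hold exactly this set between the two calls, so a repeat is idle. Let $\mathrm{red}(\mathbf c)$ result from deleting the repeats and the idle calls other than $ab$. Its length is at most $n^2+n$, and $\mathrm{red}(\mathbf c.\gamma)$ is determined by $\mathrm{red}(\mathbf c)$ and $\gamma$. So a finite automaton computes it. By Theorem 15 it remains to show that $\mathbf c$ and $\mathrm{red}(\mathbf c)$ agree on $C_{ab}\chi$ for propositional $\chi$.

Delete from $\mathbf c$ the idle calls other than $ab$. Then move each repeat back, one swap at a time, until it directly follows the previous call $ab$. Every step goes unnoticed by $a$ or $b$. The result $\mathbf c'$ is $\mathrm{red}(\mathbf c)$ with some calls $ab$ duplicated.

Duplicating the corresponding calls turns a chain from $\mathrm{red}(\mathbf c)$ into one from $\mathbf c'$. Conversely, both views show which calls are repeats, so deleting them turns a chain from $\mathbf c'$ into one from $\mathrm{red}(\mathbf c)$. Neither operation affects the value of $\chi$. ∎

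## 7 Conclusions

We showed that the results of [4] on truth, partial correctness and termination extend to one-way calls, and extend to partially known networks, but fail when the two are combined. After a two-way call its participants commonly know the set they share. After a one-way call they need not, and calls that pass no new secret can keep raising their level of knowledge. Uncertainty about the network turns these calls into the memory of a register machine.

Some questions remain. We did not settle one-way calls on a single commonly known network other than the complete one. More generally, the number of networks in Theorem 11 grows with the machine, and we do not know whether a bounded number suffices. Finally, Theorem 11 applies to push and pull alike, whereas Theorem 14 concerns push protocols. It would be interesting to know whether termination of pull protocols is undecidable as well.

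## References

[1] K. R. Apt, D. Grossi & W. van der Hoek (2016): *Epistemic Protocols for Distributed Gossiping*. Proc. TARK 2015, EPTCS 215, pp. 51–66.

[2] K. R. Apt, D. Grossi & W. van der Hoek (2018): *When Are Two Gossips the Same?* Proc. LPAR-22, pp. 36–55. Full version: arXiv:1807.05283.

[3] K. R. Apt, E. Kopczyński & D. Wojtczak (2017): *On the Computational Complexity of Gossip Protocols*. Proc. IJCAI 2017.

[4] K. R. Apt & D. Wojtczak (2017): *Common Knowledge in a Logic of Gossips*. Proc. TARK 2017. arXiv:1707.08734.

[5] K. R. Apt & D. Wojtczak (2019): *Open Problems in a Logic of Gossips*. Proc. TARK 2019, EPTCS 297, pp. 1–18.

[6] H. van Ditmarsch, W. van der Hoek & L. B. Kuijer (2020): *The Logic of Gossiping*. Artificial Intelligence 286, 103306.

[7] J. Y. Halpern & Y. Moses (1990): *Knowledge and Common Knowledge in a Distributed Environment*. Journal of the ACM 37(3), pp. 549–587.

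[8] H. R. Lewis & C. H. Papadimitriou (1982): *Symmetric Space-Bounded Computation*. Theoretical Computer Science 19, pp. 161–187.

[9] R. van der Meyden (1998): *Common Knowledge and Update in Finite Environments*. Information and Computation 140(2), pp. 115–157.

[10] R. van der Meyden & N. V. Shilov (1999): *Model Checking Knowledge and Time in Systems with Perfect Recall*. Proc. FSTTCS 1999, LNCS 1738, pp. 432–445.

[11] M. L. Minsky (1967): *Computation: Finite and Infinite Machines*. Prentice-Hall.
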